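# A note on width-independent online learning of deep networks beyond the lazy regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deep networks whose weights lie within a fixed Frobenius distance of a Gaussian initialisation, at a scale where the hidden features move and the network cannot be linearised. We prove that this class can be learnt online with regret $O(T^{1-c})$, where neither $c>0$ nor the implied constant depends on the width or on the input dimension. The activation only needs to be Lipschitz, and the inputs may be chosen by an adaptive adversary who knows the initialisation. The proof removes the Gaussian matrices one at a time, and also covers residual, convolutional and attention layers. As applications, we obtain distribution-free generalisation bounds for regularised training, and sublinear regret for neural contextual bandits at every width.

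## 1 Introduction

Norm-based complexity bounds aim to control a neural network without counting its parameters. Those of Bartlett et al. (2017) and Neyshabur et al. (2018) still grow polynomially with the width on a Frobenius ball around the initialisation. The size-independent bounds of Golowich et al. (2018) involve the Frobenius norms of the weights themselves, which diverge with the width under a standard initialisation. Nagarajan & Kolter (2019) observed that the distance travelled during training barely depends on the width. They asked whether a ball of fixed radius around a random initialisation has a width-independent complexity, in the sense of Rademacher or in any other learning-theoretic sense, and proved this for linear networks. Nonlinear networks with one hidden layer were later treated, for i.i.d. data, by Magen & Shamir (2023), Daniely & Granot (2024) and Lei & Xie (2026).

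Less is known when the data arrive sequentially and may be adversarial. Learnability is then governed by the *sequential* Rademacher complexity of Rakhlin et al. (2015a,b). It dominates the classical one, and can stay bounded away from zero even for classes of VC dimension one. Rakhlin et al. bounded it for networks with $\ell^1$-constrained weights, which excludes wide random initialisations. The existing guarantees around a random initialisation (Cao & Gu, 2019; Zhou et al., 2020; Chen et al., 2023) work in the lazy regime (Jacot et al., 2018; Chizat et al., 2019). They pay the linearisation error at every round, so they need a ball small enough for the features to stay almost fixed, and a width that grows with the horizon.

Here we answer the question of Nagarajan & Kolter for the sequential complexity. For every fixed depth and radius, we show that it decays polynomially in the horizon, uniformly in the width and in the input dimension. The bound holds on a single event for the initialisation, for all input sequences at once, so the data may be tailored to the initial weights. We know of no earlier result giving sublinear regret, uniformly in the width, for this class with two or more hidden layers.

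The closest work in spirit is that of Vaintrob & Hänni (2026). They compress mean-field Bayesian networks on the Boolean cube by keeping a few directions in each layer and replacing the others with fresh noise. We make a similar replacement, but the directions to be kept now change with inputs that are themselves correlated with the weights. We also use Gaussian conditioning (Bolthausen, 2014), a description of architectures modelled on tensor programs (Yang, 2019), the device of revealing a few randomly chosen variables (Montanari, 2008), and randomised descriptions akin to those of Daniely & Granot (2019).

**Outline.** Section 2 fixes the notation, and Section 3 introduces the compression argument that suffices for shallow networks. Section 4 contains the main results, first for fully-connected networks and then for general architectures. Section 5 works out the case of transformers, Section 6 gives two applications, and Section 7 discusses limitations. The technical proofs are in Appendix A.

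## 2 Setting and notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Lipschitz constants of functions of matrices refer to the latter, unless stated otherwise. An *activation* is a $1$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$, applied entrywise. A *Gaussian matrix* is an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Its norm is at most $3$ with probability at least $1-e^{-n/2}$ (Vershynin, 2012).

A fully-connected network of depth $L\ge2$ and width $n$ maps a point $x$ in the unit ball of $\mathbb R^d$ to the scalar
$$F(x,W)=U^L(x)\,;\qquad U^{l+1}(x)=W^{l+1}\phi(U^l(x))+b^{l+1}\,;\qquad U^1(x)=W^1x+b^1\,.$$
The initial hidden matrices $W_0^2,\dots,W_0^{L-1}$ are independent Gaussian matrices. The matrices $W_0^1$ and $W_0^L$ are arbitrary, subject to having norm at most $3$. This holds with high probability if they also have $\mathcal N(0,1/n)$ entries and $d\le n$. The parameters range over
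$$\mathcal B_r=\Big\{W:\ \|W-W_0\|_F^2:=\sum_{l=1}^L\big(\|W^l-W_0^l\|_F^2+\|b^l\|^2\big)\le r^2\Big\}\,.$$

The activation may depend on $n$, so both the ReLU and the mean-field choice $n^{-1/2}\tanh(\sqrt n\,\cdot)$ are allowed. A typical hidden pre-activation has size $n^{-1/2}$, and a perturbation of constant norm can move all of them by that amount. A constant $r$ is therefore the scale of feature learning (Yang & Hu, 2021), while the lazy regime corresponds to $r\to0$.

Let $\xi_1,\dots,\xi_T$ be independent uniform signs. A *tree* is a sequence of inputs $z_1,\dots,z_T$ in which $z_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. For a bounded function $F(z,\theta)$ of an input and a parameter, the sequential Rademacher complexity is
$$\m{R}_T(F)=\sup_{\text{trees}}\ \mathbb E\Big[\sup_\theta\frac1T\sum_{t=1}^T\xi_tF(z_t,\theta)\Big]\,.$$
Constant trees give back the empirical Rademacher complexity. We will use the following symmetrisation inequality of Rakhlin et al. (2015a). For any inputs $(z_t)$ adapted to a filtration $(\mathcal F_t)$,
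$$\mathbb E\Big[\sup_\theta\frac1T\sum_{t=1}^T\big(F(z_t,\theta)-\mathbb E[F(z_t,\theta)\mid\mathcal F_{t-1}]\big)\Big]\le2\,\mathfrak R_T(F)\,.\tag{1}$$

Throughout, the exponent in $N^{O(1)}$ depends only on the depth, or on the length of the architecture defined in Section 4.2.

## 3 The shallow case

We say that a scalar or matrix-valued function $f(z,\theta)$ has a *$(B,\varepsilon)$-sketch* if there are a random variable $\omega$, an encoder $w(\theta,\omega)\in\{0,1\}^B$ and a decoder $\hat f$ such that
$$\mathbb E_\omega\|\hat f(z,w(\theta,\omega),\omega)-f(z,\theta)\|_F\le\varepsilon\qquad\text{for all }z,\theta\,.$$

**Lemma 1.** *If $|F|\le N$ and $F$ has a $(B,\varepsilon)$-sketch, then $\mathfrak R_T(F)\le\varepsilon+N\sqrt{2B/T}$.*

*Proof.* Clip the decoder to $[-N,N]$, and fix a tree and a choice $\theta=\theta(\xi)$. Replacing $F$ by its decoded value, with $\omega$ independent of $\xi$, costs at most $\varepsilon$. For each $\omega$, the resulting sum is bounded by the maximum of $2^B$ martingales with increments in $[-N,N]$. The sub-Gaussian maximal inequality concludes. ∎

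With one hidden layer the output is a sum over neurons, and one obtains a sketch by describing a few of them, drawn at random (Lemma 2 in the appendix). This uses no randomness of the initialisation.

With two hidden layers, every pre-activation of the second layer depends on all the neurons of the first, and sampling no longer applies. For a fixed input and a fixed first layer, $W_0^2\phi(U^1(x))$ would be a Gaussian vector. However, both can be chosen after seeing $W_0^2$, and each has enough degrees of freedom to make this vector atypical. We must show that they can rarely exploit this freedom *jointly*.

## 4 The deep case

### 4.1 Fully-connected networks

**Theorem 1.** *For each depth $L$ there are $C,c>0$ with the following property. Fix any width $n$, activation $\phi$ and radius $r\ge0$. With probability at least $1-Le^{-n/2}$ over $W_0^2,\dots,W_0^{L-1}$, the network with parameters in $\mathcal B_r$ satisfies*
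$$\mathfrak R_T(F)\le(2+r)^C\,T^{-c}\,,$$
*simultaneously for all $T$, all $d$, and all $W_0^1,W_0^L$ of norm at most $3$.*

Consider the following game. At round $t$ an adversary reveals $x_t$, the learner predicts $\hat y_t\in\mathbb R$, and the adversary reveals a convex $1$-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$. Both players know $W_0$ and the past.

**Corollary 1.** *On the event of Theorem 1, there is a deterministic learner such that, against every adversary,*
$$\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{W\in\mathcal B_r}\sum_{t=1}^T\ell_t(F(x_t,W))\le(2+r)^C\,T^{1-c}\,.$$

*Proof.* We use the relaxation argument of Rakhlin et al. (2012). Let $g_t\in[-1,1]$ be a subgradient of $\ell_t$ at $\hat y_t$, and set
$$\Phi_t=\sup_{\text{trees}}\mathbb E\sup_W\Big[\sum_{s>t}\xi_sF(z_s,W)-\sum_{s\le t}g_sF(x_s,W)\Big]\,.$$
Once $x_t$ is revealed, $\Phi_t$ is a known convex function of $g_t$. The prediction $\hat y_t=\frac12(\Phi_t(-1)-\Phi_t(1))$ gives
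$$g_t\hat y_t+\Phi_t(g_t)\le\tfrac12\big(\Phi_t(1)+\Phi_t(-1)\big)\le\Phi_{t-1}\,.$$
By convexity of the losses, the regret is at most $\sum_tg_t\hat y_t+\Phi_T\le\Phi_0=T\,\mathfrak R_T(F)$. ∎

### 4.2 General architectures

An *architecture* of size $N\ge2$ and length $D$ takes an input $x\in\mathbb R^{d\times N}$ with $\|x\|_F\le N$, and builds matrices with $n$ rows by appending columns:
$$X_0=[W^{\rm in}x,\ Q]\,;\qquad X_l=[X_{l-1},\ Y_l]\quad(l=1,\dots,D)\,.$$
The matrix $Q\in\mathbb R^{n\times N}$ collects trainable vectors, such as biases and read-outs, and satisfies $\|Q\|_F\le N$. Each step is of one of two kinds.

- A *linear* step is $Y_l=W^lX_{l-1}$, where $W^l\in\mathbb R^{n\times n}$ is used in no other step.
- A *local* step is $Y_l=\phi_l\big(X_{l-1}M_l(X_{l-1}^\top X_{l-1})\big)$. Here $\phi_l$ is an activation, and $M_l$ is a fixed map whose values are matrices with at most $N$ columns.

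The output is the scalar $F=h(X_D^\top X_D)$. The maps $M_l$ and $h$ are defined on all matrices of the appropriate shape, are $N$-Lipschitz, and are bounded by $N$ in Frobenius norm. Every weight matrix ranges over a Frobenius ball of radius $N$ around its initial value. The initial value of $W^{\rm in}$ is any matrix of norm at most $3$, and those of the linear steps are independent Gaussian matrices $G_l$.

**Theorem 2.** *For each $D$ there are $C,c>0$ with the following property. Fix any width $n$ and any architecture of length $D$ and size $N$, with $g$ linear steps. With probability at least $1-(g+1)e^{-n/2}$,*
$$\mathfrak R_T(F)\le N^C\,T^{-c}\,,$$
*simultaneously for all $T$, all $d$, and all initial values of $W^{\rm in}$.*

*Proof.* We pass to a class of computations that is better suited to induction. A *program* of size $N$ has an input $z=(P,x)\in\mathbb R^{n\times N}\times\mathbb R^d$ and a parameter $\theta=(Q,V)\in\mathbb R^{n\times N}\times\mathbb R^{d\times N}$. Each of these four objects has Frobenius norm at most $N$. A program is evaluated like an architecture, with three changes:

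- it starts from $X_0=[P,Q]$;
- its linear steps are frozen, $Y_l=G_lX_{l-1}$, and we call them *Gaussian steps*;
- the maps $M_l$ take $\beta=V^\top x\in\mathbb R^N$ as an additional argument.

The main work is contained in the next statement, proved in Appendix A.

**Proposition 1.** *For each $D$ there is $C$ such that, for every width $n$ and every program of length at most $D$ and size $N\ge2$, the following holds with probability at least $1-e^{-n-N}$. If all the Gaussian matrices of the program have norm at most $3$, then $\mathfrak R_T(F)\le1/N$ for all $d$ and all $T\ge N^C$.*

Assume that $\|G_l\|\le3$ for all $l$, and let $k\ge N$ be an integer. The displacement $\Delta$ of a weight matrix from its initial value is within $N/\sqrt k$, in operator norm, of its best rank-$k$ approximation. The output is $N^{O(1)}$-Lipschitz in each weight matrix for the operator norm. Truncating all displacements to rank $k$ therefore changes it by at most $N^{O(1)}/\sqrt k$.

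Write each truncated displacement as $UV^\top$, where $U$ and $V$ have $k$ columns and Frobenius norm at most $k$. For a linear step, we append both factors to $Q$. Then $(G_l+UV^\top)X=G_lX+U(V^\top X)$ is a Gaussian step followed by a local step, since $V^\top X$ is part of the Gram matrix. For the input matrix, we put $W_0^{\rm in}x$ in $P$ and append $U$ to $Q$. The entries of $V^\top x$ are linear functionals of the vectorised input, and we collect them in $\beta$. The new coefficient maps can be clipped at a level $k^{O(1)}$ without affecting the output.

The truncated architecture is thus a restriction of a program of length at most $2D+1$ and size $N_k$, where $k\le N_k\le k^{O(1)}$. This program depends only on the architecture and on $k$. We apply Proposition 1 for all $k$ at once, which fails with probability at most $\sum_{k\ge2}e^{-n-k}\le e^{-n}$. For some $C'$ depending only on $D$, we get
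$$\mathfrak R_T(F)\le N^{O(1)}k^{-1/2}+k^{-1}\qquad\text{whenever }k\ge N\text{ and }T\ge k^{C'}.$$
If $T^{1/C'}\ge N$, take $k=\lfloor T^{1/C'}\rfloor$. Otherwise, $\mathfrak R_T(F)\le N\le N^2T^{-1/C'}$. ∎

To deduce Theorem 1, place in $Q$ the hidden biases, the vector $(W^L)^\top$, a fixed unit vector $e$, and $b^Le$. The network is then a restriction of an architecture of length $2L-3$ and size $(2+r)^{O(1)}$, with $L-2$ linear steps and constant maps $M_l$. Its output is the sum of two entries of the final Gram matrix, and is bounded by $(3+2r)^L$.

## 5 The example of transformers

Let the columns of $A\in\mathbb R^{n\times p}$ represent $p$ tokens. For a fixed $\nu\in(0,1]$, let $\bar A$ be obtained by mapping each column $a$ to $a/\sqrt{\|a\|^2+\nu}$. A transformer block computes
$$A'=A+W^{\rm O}W^{\rm V}\bar A\ \mathrm{softmax}\big((W^{\rm K}\bar A)^\top W^{\rm Q}\bar A\big)\,;\qquad A''=A'+W^{\rm out}\phi\big(W^{\rm hid}\bar A'+b\mathbf 1^\top\big)\,.$$
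The logits are inner products of vectors of norm $O(1)$. In units where the coordinates are of order one, this is the $1/n$ scaling of attention.

Each of the six weight matrices acts on all the tokens at once, and so makes one linear step. The normalisations and the attention take linear combinations of columns, with coefficients that are bounded Lipschitz functions of the Gram matrix. Hence they are local steps, as are the skip connections and the activation.

A transformer with $L$ blocks and a linear read-out of bounded norm is therefore an architecture of length $O(L)$. Its size is polynomial in $p$, $1/\nu$ and the distance $r$ from the initialisation. By Theorem 2 and the proof of Corollary 1, it can be learnt with regret $\big((2+r)p/\nu\big)^CT^{1-c}$, where $C$ and $c$ depend only on $L$. A convolution with a fixed number of taps is handled similarly, with one linear step per tap.

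## 6 Two applications

We return to fully-connected networks, and work on the event of Theorem 1.

**Regularised training.** Let $\ell(\cdot,y)$ be $1$-Lipschitz with values in $[0,1]$. Let $\mu$ be any data distribution, *possibly depending on $W_0$*. Write $\mathcal L_\mu$ for the population loss, and $\mathcal L_s$ for the empirical loss on $m$ independent draws. Symmetrisation, contraction and McDiarmid's inequality give, with probability at least $1-\delta$ over the sample,
$$\sup_{W\in\mathcal B_r}\big(\mathcal L_\mu(W)-\mathcal L_s(W)\big)\le2(2+r)^Cm^{-c}+\sqrt{\frac{\log(1/\delta)}{2m}}\,.\tag{2}$$

Now consider the objective $\mathcal L_s(W)+\frac\lambda2\|W-W_0\|_F^2$. Any algorithm that starts at $W_0$ and does not increase it remains in $\mathcal B_r$, with $r=\sqrt{2/\lambda}$. Clerico & Guedj (2023) use this confinement to linearise the training dynamics, in a scaling where $r$ vanishes with the width. By (2), the confinement gives a width-independent generalisation bound even when $r$ stays fixed, or grows as a small power of $m$.

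**Contextual bandits.** Suppose that at each round an adaptive adversary proposes $a$ actions, each described by a point in the unit ball. Rewards lie in $[0,1]$, and the mean reward of $x$ is $F(x,W^\star)$ for some $W^\star\in\mathcal B_r$. Foster & Rakhlin (2020) turn an online predictor with square-loss regret $\mathrm{Reg}\ge1$ against the true mean into a bandit algorithm with expected regret $O(\sqrt{aT\,\mathrm{Reg}})$.

Corollary 1 provides such a predictor: use the Huber loss, which is half the square loss on $[0,1]$, and clip the predictions to $[0,1]$. The resulting bandit regret is $O\big(\sqrt a\,(2+r)^{C/2}\,T^{1-c/2}\big)$, with no condition relating the width to $T$.

## 7 Conclusion

A bounded distance from a Gaussian initialisation is enough for online learnability at any width, even against an adversary who knows the initial weights. The guarantee is polynomial at each fixed depth, but our exponent $c$ is small and decays at least exponentially with the depth. We do not know the optimal exponent, and the learner of Corollary 1 is not computationally efficient. The proof also needs each Gaussian matrix to be independent of the computation that feeds it. Recurrent architectures and non-Gaussian initialisations are left open.

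## References

- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019.
- X. Chen, E. Minasyan, J. Lee, E. Hazan. Regret guarantees for online deep control. *L4DC*, 2023.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- E. Clerico, B. Guedj. A note on regularised NTK dynamics with an application to PAC-Bayesian training. arXiv preprint, 2023.
- A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
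- A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Y. Lei, Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.
- R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
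- V. Nagarajan, J. Z. Kolter. Generalization in deep networks: the role of distance from initialization. arXiv:1901.01672, 2019.
- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 1975.
- A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.
- A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015a.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015b.
- D. Vaintrob, K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
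- G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*, 2019.
- G. Yang, E. Hu. Tensor programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.
- D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. *ICML*, 2020.

## A Appendix

We repeatedly use the following fact, which follows by induction on the steps. When the Gaussian matrices of a program have norm at most $3$, every $X_l$ has $N^{O(1)}$ columns, has Frobenius norm at most $N^{O(1)}$, and is an $N^{O(1)}$-Lipschitz function of $(P,Q,\beta)$.

### A.1 Sketches for programs

**Lemma 2.** *Consider a program of size $N$, and let $\varepsilon\in(0,1)$.*

1. *If it has no Gaussian steps, its output has an $((N/\varepsilon)^{O(1)},\varepsilon)$-sketch.*
2. *If its Gaussian matrices have norm at most $3$, its output has an $((nN/\varepsilon)^{O(1)},\varepsilon)$-sketch.*

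*Proof.* We first treat local steps in which $M_1,\dots,M_l$ are constant matrices of Frobenius norm at most $N$, known only to the decoder. We sketch $X_l^\top X_l$ by sampling rows.

The $j$-th row of $X_l$ is $\Psi(P_j,Q_j)$, where $P_j$ and $Q_j$ are the rows of $P$ and $Q$. The map $\Psi$ vanishes at $0$ and is $R$-Lipschitz, with $R=N^{O(1)}$. So $f=\Psi^\top\Psi$ satisfies
$$\|f(u)-f(u')\|_F\le R^2\|u-u'\|\,(\|u\|+\|u'\|)\,.\tag{3}$$
Put $a_j=\|P_j\|$, $b_j=\|Q_j\|$ and $d_j=f(P_j,Q_j)-f(P_j,0)$, so that $\|d_j\|_F\le2R^2b_j(a_j+b_j)$. The decoder knows $\sum_jf(P_j,0)$, so it only needs $\sum_jd_j$. Rows with $b_j=0$ can be ignored.

*Sampling.* Fix $\delta\in(0,1)$. Let $\pi_j$ be the smallest power of $2$ that is at least $\min(1,b_j^2/\delta^2)$. Then $\pi_j\le2b_j^2/\delta^2$ and $\sum_j\pi_j\le2N^2/\delta^2$. Let $u_1,\dots,u_n$ be shared independent uniform variables on $[0,1]$, and let $S=\{j:u_j\le\pi_j\}$. The estimator of Horvitz & Thompson (1952) satisfies
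$$\mathbb E\Big\|\sum_{j\in S}\frac{d_j}{\pi_j}-\sum_jd_j\Big\|_F^2\le\sum_{j:\pi_j<1}\frac{\|d_j\|_F^2}{\pi_j}\le16R^4N^2\delta^2\,.$$

Sending an index would cost $\log n$ bits, which we avoid as follows. Call $j$ *visible* if $\pi_j\le a_j^2/\delta^4$. Otherwise $a_j\le2\delta b_j$, and (3) gives $\|d_j-f(0,Q_j)\|_F\le12R^2\delta b_j^2$. Replacing $d_j$ by $f(0,Q_j)$ for the invisible rows thus changes the estimator by at most $12R^2N^2\delta$ in expectation.

*Encoding.* For each $j\in S$, the encoder sends:

- a shared uniformly random hash of the pair $(j,\pi_j)$, with $\lceil4N^4/\delta^{11}\rceil$ possible values;
- a $\rho$-approximation of $Q_j/\sqrt{\pi_j}$, within the ball of radius $N$;
- for each activation, a uniform $\rho$-approximation of $\phi(\sqrt{\pi_j}\,\cdot)/\sqrt{\pi_j}$ by another activation, on a symmetric interval of length $N^{O(1)}$.

The interval is chosen to contain all the pre-activations of any row of norm at most $N$. Each item takes $(N/(\delta\rho))^{O(1)}$ bits. If $|S|>2N^2/\delta^5$, the encoder sends a dummy message.

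*Decoding.* The decoder lists all pairs $(j,\pi)$ with $\pi\in\{1,\frac12,\frac14,\dots\}$ and $u_j\le\pi\le a_j^2/\delta^4$. The expected length of this list is at most $2N^2/\delta^4$, and a transmitted pair is on it exactly when $j$ is visible. Outside an event of probability $3\delta$, both $S$ and the list have at most $2N^2/\delta^5$ elements, and no transmitted pair shares its hash with a different listed pair.

In that case the decoder recovers $(j,\pi_j)$ for each visible $j\in S$, and so can approximate $d_j/\pi_j$. For the other $j\in S$, it approximates $f(0,Q_j)/\pi_j$ by evaluating $f$ with the rescaled row and the rescaled activations. By (3) and the Cauchy–Schwarz inequality, the expected total rounding error is at most
$$\rho N^{O(1)}\sum_j\pi_j\big(1+a_j/\sqrt{\pi_j}\big)\le\rho\,(N/\delta)^{O(1)}\,.$$
Finally, the decoder projects its estimate onto a ball of radius $N^{O(1)}$ that contains $X_l^\top X_l$. With $\rho$ a suitable power of $\delta/N$, the expected error is $N^{O(1)}\delta$, and the message has $(N/\delta)^{O(1)}$ bits.

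*Conclusion.* The case $l=0$, applied to the matrix $[x,V]$, gives a sketch of $\beta$. For the first claim, the encoder sends this sketch and an independent sketch for each of $X_0,\dots,X_D$. It can do so because the encoding does not depend on the coefficients. The decoder proceeds step by step. It evaluates $M_l$ at its estimates of $\beta$ and $X_{l-1}^\top X_{l-1}$, treats the result as a constant matrix, and decodes the next Gram matrix. Each step multiplies the expected error by at most $N^{O(1)}$ and adds $N^{O(1)}\delta$, so $\delta=\varepsilon/N^{O(1)}$ suffices.

For the second claim, the encoder sends the sketch of $\beta$ and a rounding of the whole of $Q$. ∎

### A.2 A Gaussian matrix on a grid

A *grid* of side $\kappa$ consists of matrices $A_{si},A'_{si}\in\mathbb R^{n\times J}$ and $1$-Lipschitz functions $\psi_{si}:\mathbb R^{n\times J}\to\mathbb R$, for $s,i\le\kappa$. The matrices have Frobenius norm at most $R$, where $R\ge1$. The *discrepancy* of the grid is
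$$\bar\gamma=\frac1\kappa\sum_s\gamma_s\,,\qquad\gamma_s=\Big\|\frac1\kappa\sum_i\big(A_{si}A_{si}^\top-A'_{si}A_{si}'^\top\big)\Big\|\,.$$

Let $G$ be a Gaussian matrix and let $\eta\in(0,1]$. Each matrix $A$ of the grid has a *noisy image* $GA+\eta\zeta$, where $\zeta$ has i.i.d. $\mathcal N(0,1/n)$ entries and is drawn independently for each of the $2\kappa^2$ positions. Let $\zeta_0$ be one more copy of $\zeta$.

Let $B_s$ be the concatenation of $A'_{s1},\dots,A'_{s\kappa}$ and of all the matrices, primed or not, whose first index is less than $s$. Let $Z_s$ be the concatenation of their noisy images. Define
$$\hat Y_{si}=Z_sH_{si}+\zeta_0\big(A_{si}^\top A_{si}+\eta^2I-A_{si}^\top B_sH_{si}\big)^{1/2}\,,\qquad H_{si}=(B_s^\top B_s+\eta^2I)^{-1}B_s^\top A_{si}\,.\tag{4}$$
The matrix under the square root lies between $\eta^2I$ and $2R^2I$.

**Lemma 3.** *Fix a grid and $u>0$. With probability at least $1-e^{-u}$ over $G$,*
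$$\frac1{\kappa^2}\sum_{s,i}\mathbb E_\zeta\big|\psi_{si}(GA_{si})-\psi_{si}(\hat Y_{si})\big|\le\eta\sqrt J+\frac{2R}{\sqrt n}+\sqrt{\frac{2u\,(\bar\gamma+2/\kappa)}{\kappa n}}\,,$$
*where $\mathbb E_\zeta$ averages over all the noise matrices.*

*Proof.* Let $Z_{si}$ be the noisy image of $A_{si}$. Replacing $GA_{si}$ by $Z_{si}$ costs at most $\eta\sqrt J$. It remains to control $\mathbb E[\bar S\mid G]$, where
$$\bar S=\frac1\kappa\sum_sS_s\,,\qquad S_s=\frac1\kappa\sum_i\mathbb E_{\zeta_0}\big|\psi_{si}(Z_{si})-\psi_{si}(\hat Y_{si})\big|\,.$$

We work under the joint law of $G$ and the noise. By Gaussian conditioning, $Z_{si}$ and $\hat Y_{si}$ are i.i.d. given $Z_s$. The Gaussian Poincaré inequality then gives $\mathbb E[S_s\mid Z_s]\le2R/\sqrt n$.

Put $\mathbf A=[A_{s1},\dots,A_{s\kappa}]$. Given $Z_s$, the rows of $[Z_{s1},\dots,Z_{s\kappa}]$ are independent Gaussian vectors with covariance $C_s/n$, where
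$$C_s=\eta^2I+\eta^2\mathbf A^\top(B_sB_s^\top+\eta^2I)^{-1}\mathbf A\,.$$
Since $B_s$ contains all the $A'_{si}$, we have $\mathbf A\mathbf A^\top\preceq B_sB_s^\top+\kappa\gamma_sI$. Hence $\|C_s\|\le2+\kappa\gamma_s$.

Moreover, $S_s$ is a $\kappa^{-1/2}$-Lipschitz function of $[Z_{s1},\dots,Z_{s\kappa}]$. By Gaussian concentration (Boucheron et al., 2013), for all $t>0$,
$$\mathbb E\big[e^{t(S_s-2R/\sqrt n)}\,\big|\,Z_s\big]\le\exp\Big(\frac{t^2(\gamma_s+2/\kappa)}{2n}\Big)\,.$$
The variables $S_1,\dots,S_{s-1}$ are functions of $Z_s$, so we can iterate this bound. We obtain
$$\mathbb E\,e^{t(\bar S-2R/\sqrt n)}\le\exp\Big(\frac{t^2(\bar\gamma+2/\kappa)}{2\kappa n}\Big)\,.$$
By Jensen's inequality the same holds with $\mathbb E[\bar S\mid G]$ in place of $\bar S$. Chernoff's bound concludes. ∎

### A.3 Proof of Proposition 1

We argue by induction on the number of Gaussian steps. If there are none, the claim follows from Lemmas 1 and 2. A program of size $N$ is a restriction of a program of any larger size. After enlarging $C$, we may therefore assume that $N$ exceeds a constant depending only on $D$.

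Let step $l$ be the last Gaussian step, with matrix $G$, and let $A(z,\theta)=X_{l-1}\in\mathbb R^{n\times J}$. We condition on the earlier Gaussian matrices, and assume that they have norm at most $3$. Fix a deterministic $R=N^{O(1)}$ that bounds both $J$ and $\|A\|_F$.

Let $\Pi$ be the projection onto the Frobenius ball of radius $3R$. Let $\psi_{z,\theta}(Y)$ be the output of the program when $Y_l$ is replaced by $\Pi(Y)$. Neither $A$ nor $\psi$ involves $G$, and
$$F(z,\theta)=\psi_{z,\theta}(GA(z,\theta))\qquad\text{when }\|G\|\le3\,.$$
Fix a deterministic $\Lambda=N^{O(1)}$, with $\Lambda\ge1$, such that $A$ is $\Lambda$-Lipschitz in $(P,Q,\beta)$ and $\psi$ is $\Lambda$-Lipschitz in $(P,Q,\beta,Y)$. Set
$$\varepsilon=\frac1{20N}\,,\qquad\eta=\frac{\varepsilon}{\Lambda R}\,,\qquad\gamma=\frac13\Big(\frac{\varepsilon}{5N\Lambda}\Big)^2,\qquad\kappa=\Big\lceil\Big(\frac{2R^2}{\gamma}\Big)^2\Big\rceil\,.$$
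Since $\kappa=N^{O(1)}$, the case $n<\kappa$ follows from Lemma 1 and the second part of Lemma 2. From now on, $n\ge\kappa$.

**Step 1: a bound for all grids.** Any inputs $z_1,\dots,z_\kappa$ and parameters $\theta_1,\dots,\theta_\kappa,\theta'_1,\dots,\theta'_\kappa$ define a grid through
$$A_{si}=A(z_s,\theta_i)\,,\qquad A'_{si}=A(z_s,\theta'_i)\,,\qquad\psi_{si}=\psi_{z_s,\theta_i}/\Lambda\,.$$
This grid is determined by $3\kappa$ matrices in $\mathbb R^{n\times N}$ and $2\kappa^2$ vectors $\beta\in\mathbb R^N$, whatever the value of $d$. Round each of them to a $2^{-N}$-net of its ball. The logarithm of the number of rounded grids is at most
$$6\kappa nN^2+4\kappa^2N^2\le10\kappa nN^2\,.$$
This count is linear in $\kappa$, so it cancels the factor $\kappa n$ in Lemma 3. We apply that lemma to all the rounded grids, with $u=12\kappa nN^2$. The total failure probability is at most $e^{-n-N-2}$.

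The coefficients in (4) are $N^{O(1)}$-Lipschitz functions of the Gram matrix of $[A_{si},B_s]$, because the inverse and the square root are taken on matrices $\succeq\eta^2I$. When $\|G\|\le3$, undoing the rounding therefore changes each side of the inequality by at most $N^{O(1)}2^{-N/2}$. For large $N$ these changes total at most $\varepsilon/\Lambda$.

Our choices also give $\Lambda\eta\sqrt J\le\varepsilon$, $2R\Lambda/\sqrt n\le\varepsilon$ and $2/\kappa\le\gamma$. So, for *all* inputs and parameters,
$$\frac1{\kappa^2}\sum_{s,i}\mathbb E_\zeta\big|F(z_s,\theta_i)-\psi_{z_s,\theta_i}(\hat Y_{si})\big|\le3\varepsilon+5N\Lambda\sqrt{\bar\gamma+\gamma}\,.\tag{5}$$

**Step 2: two programs with fewer Gaussian steps.** The first program has two additional input columns $p_1,p_2$, stops before step $l$, and outputs
$$F^\circ=\|A(z,\theta)^\top p_1\|^2-\|A(z,\theta)^\top p_2\|^2\,,$$
clipped to $[-R^2,R^2]$.

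The second program, $\tilde F$, computes $\psi_{z_s,\theta_i}(\hat Y_{si})$ from the following data.

- Its *input* consists of $z_s$, the matrices $A'_{s1},\dots,A'_{s\kappa}$, their noisy images, and $\zeta_0$.
- Its *parameter* consists of $\theta_i$, the matrices with first index less than $s$, and their noisy images. We pad with zero columns to a size independent of $s$, which does not alter (4).

The program $\tilde F$ treats the additional matrices as free columns of $P$ and $Q$. It follows the original program, except that step $l$ appends $\Pi(\hat Y_{si})$. By (4), this is a linear combination of available columns. Its coefficients, including the scalar factor due to $\Pi$, are Lipschitz functions of the Gram matrix. We extend them to all matrices by first projecting onto the convex set of positive semi-definite matrices with trace at most a suitable $N^{O(1)}$. Step $l$ thus becomes a local step with the identity as activation.

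Call the noise *moderate* if the squared Frobenius norms of the $2\kappa^2+1$ noise matrices sum to at most $6\kappa^2J$. By Markov's inequality, this has probability at least $1/2$. For moderate noise and $\|G\|\le3$, all the data above have norm at most $N^{O(1)}$.

We can therefore take both programs to have length at most $D$, and size between $N+2$ and $N^{O(1)}$, large enough for the two bounds below. Their definitions are deterministic, and neither contains $G$. By induction, outside an event of probability $2e^{-n-N-2}$,
$$2\,\mathfrak R_K(F^\circ)\le\gamma\,,\qquad\mathfrak R_m(\tilde F)\le\varepsilon\,,\tag{6}$$
for some deterministic integers $K,m\le N^{O(1)}$.

As $3e^{-2}<1$, the three exceptional events have total probability at most $e^{-n-N}$. We now fix Gaussian matrices of norm at most $3$ for which (5) and (6) hold.

**Step 3: second moments change slowly.** Fix a tree $(z_t)$ of depth $Km$ and a choice $\theta=\theta(\xi)$. Split time into $K$ windows of length $m$. Let $\mathcal F_j$ be generated by the signs in the first $j$ windows, and let $\mu_j$ be the law of $\theta$ given $\mathcal F_j$. Define
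$$\Sigma_j(z)=\int A(z,\vartheta)A(z,\vartheta)^\top\mu_j(d\vartheta)\,,\qquad\Gamma_j=\sup_z\|\Sigma_j(z)-\Sigma_{j-1}(z)\|\,.$$
We claim that
$$\frac1K\sum_{j=1}^K\mathbb E\,\Gamma_j\le\gamma\,.\tag{7}$$

The argument is an instance of the duality between martingale type and cotype (Pisier, 1975). Let $v_j=(z,p_1,p_2)$ be any $\mathcal F_j$-measurable input of $F^\circ$. For fixed $\vartheta$, put $\bar F_j(\vartheta)=\mathbb E[F^\circ(v_j,\vartheta)\mid\mathcal F_{j-1}]$. Then
$$\mathbb E\int F^\circ(v_j,\vartheta)\,(\mu_j-\mu_{j-1})(d\vartheta)=\mathbb E\big[F^\circ(v_j,\theta)-\bar F_j(\theta)\big]\,.$$
By (1) and (6), the average of the right-hand side over $j$ is at most $\gamma$. Taking one of $p_1,p_2$ to be zero and the other a unit vector, we can make the integral on the left arbitrarily close to $\Gamma_j$. This proves (7).

**Step 4: one window.** Condition on $\mathcal F_{j-1}$, and let $I$ be the $j$-th window. We build a random grid from three independent draws:

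- $\theta'_1,\dots,\theta'_\kappa$, i.i.d. from $\mu_{j-1}$ and independent of the signs in $I$;
- $\theta_1,\dots,\theta_\kappa$, i.i.d. from $\mu_j$ given these signs;
- times $t_1,\dots,t_\kappa$, i.i.d. uniform in $I$ and independent of the signs.

The inputs of the grid are $z_{t_1},\dots,z_{t_\kappa}$.

Given the signs and the times, the empirical second moments of $(A_{si})_i$ and $(A'_{si})_i$ have means $\Sigma_j(z_{t_s})$ and $\Sigma_{j-1}(z_{t_s})$. Each deviates from its mean by at most $R^2/\sqrt\kappa\le\gamma/2$ in expected Frobenius norm. Hence $\mathbb E[\bar\gamma\mid\mathcal F_{j-1}]\le\mathbb E[\Gamma_j\mid\mathcal F_{j-1}]+\gamma$. By Jensen's inequality, the conditional expectation of the left-hand side of (5) is at most
$$e_j=3\varepsilon+5N\Lambda\sqrt{\mathbb E[\Gamma_j\mid\mathcal F_{j-1}]+2\gamma}\,.$$

Draw $(s,i)$ uniformly. Let $\omega$ collect $s$, $i$, the times $t_1,\dots,t_{s-1}$, the parameters $\theta'_1,\dots,\theta'_\kappa$, and the noise. Then $\omega$ is independent of the signs in $I$, of $\theta_1,\dots,\theta_\kappa$ and of $t_s$, taken jointly. The noise is moderate with probability at least $1/2$. So we can fix a value of $\omega$, with moderate noise, given which the expected error in entry $(s,i)$ is at most $2e_j$.

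For this $\omega$, let $\tilde z_t$ and $\tilde\theta$ be the input and the parameter of $\tilde F$ obtained when $t_s=t$. The input $\tilde z_t$ is a fixed function of $z_t$, so $(\tilde z_t)_{t\in I}$ is a tree. The parameter $\tilde\theta$ depends on the signs and on $\theta_1,\dots,\theta_\kappa$, but not on $t$. Both depend on $G$, which is harmless because (6) covers all trees and all parameters. Averaging over $t_s$, we have
$$\mathbb E\Big[\frac1m\sum_{t\in I}\big|F(z_t,\theta_i)-\tilde F(\tilde z_t,\tilde\theta)\big|\ \Big|\ \mathcal F_{j-1}\Big]\le2e_j\,.$$
Since $\theta_i$ and $\theta$ have the same law given $\mathcal F_j$, it follows that
$$\mathbb E\Big[\frac1m\sum_{t\in I}\xi_tF(z_t,\theta)\ \Big|\ \mathcal F_{j-1}\Big]\le2e_j+\mathfrak R_m(\tilde F)\le2e_j+\varepsilon\,.$$

**Step 5: summing over the windows.** By (7) and Jensen's inequality,
$$\frac1K\sum_j\mathbb E\,e_j\le3\varepsilon+5N\Lambda\sqrt{3\gamma}=4\varepsilon\,.$$
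The tree and the choice $\theta(\xi)$ were arbitrary, so $\mathfrak R_{Km}(F)\le9\varepsilon\le1/(2N)$.

Finally, any horizon $T$ splits into blocks of length $Km$ and a shorter remainder, which gives $\mathfrak R_T(F)\le\mathfrak R_{Km}(F)+NKm/T$. This is at most $1/N$ for all $T\ge2N^2Km$. Since $2N^2Km\le N^{O(1)}$, the induction is complete. ∎
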